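# Polynomial aggregation without prolongator smoothing: sharp V-cycle estimates and linear complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsmoothed aggregation produces very sparse multilevel hierarchies, but its V-cycle deteriorates with the number of levels. We study the variant in which each aggregate carries polynomials of degree $q$. The model problem is the Dirichlet Laplacian on a Lipschitz domain in two or three dimensions, discretized by continuous elements of degree $p$. For $q\ge1$ and smoothers acting on geometrically growing length scales, we bound the condition number of the Galerkin V-cycle explicitly in all parameters. Neither elliptic regularity nor any assumption on the shape of the aggregates is needed. For each fixed $q$, staggered boxes attain the bound on sufficiently fine meshes.

On quasi-uniform meshes with regular aggregates, the two-level Schwarz method with generous overlap has condition number $O((p^2H/h)^{1/(q+1)})$. In the same setting, for fixed $p$ and stable local interpolation, linear polynomials and a variable number of Chebyshev steps give a uniformly convergent V-cycle of linear cost, whereas constants cannot. Finally, on every shape-regular mesh of dimension $d$, however graded, we construct aggregates for which any fixed $q\ge d$ gives a uniform V-cycle with one patch sweep before and after each correction. A cycle costs $O(p^{2d})$ per element, in expectation when $d=2$. The constants are independent of $p$ for tensor-product Gauss–Lobatto elements.

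## 1. Introduction

Aggregation is the simplest way to coarsen a finite element system when no mesh hierarchy is available. The unknowns are split into disjoint groups, the prolongators are block diagonal, and the coarse matrices are Galerkin products. The drawback is that the coarse functions jump across one layer of fine cells. For piecewise constants [3] on aggregates of diameter $H$ and a mesh of size $h$, this costs a factor $H/h$ in the condition number [4]. The usual remedies smooth the prolongator [5], replace the V-cycle by a more expensive recursion [6, 7], or give up the Galerkin coarse matrices [8].

Polverino, Feder and Heltai [1] follow a different route for high-order elements. They agglomerate support points with an R-tree and place polynomials of degree $q$ (their $p'$) on each aggregate. The intention is that $q$ should compensate both for large aggregates and for a large fine degree $p$. Their estimate covers two levels, contains high powers of $p$ and $H/h$, and changes only by a bounded factor as $q$ grows. The same kind of coarse space was introduced earlier by Edwards and Bridson [2]. They proved an error estimate for smooth solutions and left open how the condition number depends on $q$.

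The main contribution of this work is to determine that dependence, for any number of levels. Let $H_\ell\ge h$ bound the diameters of the aggregates on level $\ell$. Let $\sigma_\ell$ be the scaled energy of their characteristic functions; for regular aggregates on quasi-uniform meshes, $\sigma_\ell\simeq p^2H_\ell/h$. Suppose that the smoother on level $\ell$ acts up to a length $r_\ell$, which grows geometrically with $\ell$ and is at least $H_\ell/\sqrt{\sigma_\ell}$. For $q\ge1$, Theorem 1 shows that the V-cycle has condition number

$$
\kappa\le C\left(1+\max_\ell\Big[\sigma_\ell\Big(\frac{H_\ell}{r_\ell}\Big)^{2q}\Big]^{\frac1{q+1}}\right). \tag{1}
$$

The constant is independent of $h$, of $q$ and of the number of levels. For tensor-product Gauss–Lobatto elements it is also independent of $p$. Theorem 2 gives a matching lower bound, for each fixed $q$, on staggered boxes in a sufficiently fine mesh.

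On quasi-uniform meshes with regular aggregates, (1) has two consequences.

- With overlapping Schwarz smoothing at scale $H$, the two-level method satisfies $\kappa\le C(p^2H/h)^{1/(q+1)}$. The coarse degree thus takes a $(q+1)$-th root of the loss of plain aggregation, and a logarithmic degree removes the loss.
- With stable local interpolation, fixed $p$ and Chebyshev smoothers of degree $m_\ell$, the bound becomes $1+\max_\ell (H_\ell/h)\,m_\ell^{-2q/(q+1)}$. Already for $q=1$, doubling the smoothing degree on each coarser level gives a uniform V-cycle of linear cost. For $q=0$ no choice of degrees does so on all regular hierarchies.

The analysis is local, so it also applies to graded meshes. Theorem 4 gives, on any shape-regular mesh and for fixed $q\ge d$, a uniformly convergent V-cycle whose cost is proportional to the size of the element matrices (in expectation if $d=2$).

Variable V-cycles are classical [10], and polynomial smoothers have been used to compensate for aggressive coarsening [7, 9]. Those results rely on other coarse spaces, other coarse matrices or other cycles. Unstructured meshes can also be treated through an auxiliary structured grid [11]. For general shape-regular meshes, [12] does so up to logarithmic factors, and [13] gives an optimal construction for Morley elements. To our knowledge, uniform convergence at linear cost has not been proved before for a Galerkin V-cycle based on unsmoothed aggregation.

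The mechanism behind (1) is the following. A function that varies on a length $\lambda\ge H$ is approximated in the coarse space with squared relative energy error $\sigma(H/\lambda)^{2q}$; for smooth solutions this estimate is essentially in [2]. Leaving the same function to the smoother costs $(\lambda/r)^2$. We show that these two costs can be balanced for arbitrary finite element functions, on all levels at once, without a logarithmic loss.

Section 2 fixes the notation, and Sections 3 and 4 describe the aggregates and the preconditioner. Section 5 contains the upper bounds, the lower bound and the construction for graded meshes.

## 2. Notation and model problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain. We consider the homogeneous Dirichlet problem with bilinear form $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Functions in $H^1_0(\Omega)$ are extended by zero. We write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm, $\|v\|_A^2=a(v,v)$, and

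$$
\|v\|_{\lambda,D}^2=|v|_{H^1(D)}^2+\lambda^{-2}\|v\|_{L^2(D)}^2,\qquad \|v\|_\lambda=\|v\|_{\lambda,\Omega}.
$$

### 2.1. Meshes and finite element spaces

Let $\mathcal T_h$ be a conforming mesh of $\Omega$, with element diameters $h_\tau$ and $h=\max h_\tau$. The elements are either multilinear images of a cube, with $\mathcal Q^p$ Lagrange functions at Gauss–Lobatto–Legendre (GLL) nodes, or simplices with $\mathcal P^p$ Lagrange functions. The mesh is shape regular: the element maps are uniformly bi-Lipschitz after scaling by $h_\tau$, and touching elements have comparable diameters. Quasi-uniformity is assumed only where stated.

Let $V\subset H_0^1(\Omega)$ be the finite element space, with support points $x_i$, basis functions $\phi_i$, stiffness matrix $A$ and nodal interpolant $I_h$. We write $v_i=v(x_i)$.

The constants in $\lesssim$ and $\simeq$, and the generic constant $C$, depend only on $\Omega$, on shape regularity, and on the constants in the stated hypotheses, including the ratio $\varrho$ used below. **On simplices they may also depend on $p$.** They depend on $q$ only where we write $\lesssim_q$ or $O_q$.

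Let $\mathfrak h$ be the continuous piecewise (multi)linear function whose value at a vertex is the largest diameter of an adjacent element. Then $h_\tau\le\mathfrak h\lesssim h_\tau$ on $\bar\tau$. Since $\Omega$ is Lipschitz and connected, $|\mathfrak h(x)-\mathfrak h(y)|\lesssim|x-y|$.

We use the following known fact. There are weights $c^\tau_{ij}\ge0$, attached to pairs of support points of $\tau$ that we call *edges*, such that every finite element function satisfies

$$
|v|_{H^1(\tau)}^2\simeq\sum c^\tau_{ij}(v_i-v_j)^2,\qquad
\|v\|_{L^2(\tau)}^2\simeq\sum c^\tau_{ij}|x_i-x_j|^2(v_i^2+v_j^2). \tag{2}
$$

On simplices, take $c_{ij}^\tau=h_\tau^{d-2}$ for all pairs. For GLL elements, the edges join consecutive points on a grid line, and $c^\tau_{ij}=h_\tau^{d-2}\varpi/\delta$. Here $\delta\gtrsim p^{-2}$ is the distance of the two points on the reference element, and $\varpi$ is the product of the transversal quadrature weights. In this case (2) is the $p$-uniform equivalence between spectral elements and finite elements on the GLL grid [14, 15]. In both cases

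$$
\sum c_{ij}^\tau\lesssim p^3h_\tau^{d-2},\qquad \sum c^\tau_{ij}|x_i-x_j|^2\simeq|\tau|. \tag{3}
$$

For a Lipschitz function $g$ and a finite element function $v$, these relations give

$$
\|I_hg\|_{\lambda,\tau}\lesssim|\tau|^{1/2}\big(\operatorname{Lip}g+\lambda^{-1}\max|g|\big), \tag{4}
$$

$$
\|I_h(gv)\|_{\lambda,\tau}\lesssim\|v\|_{\lambda,\tau}\qquad\text{if }|g|\le1,\ \operatorname{Lip}g\lesssim\lambda^{-1}. \tag{5}
$$

## 3. Agglomeration

**Definition 3.1 (Aggregation hierarchy).** A hierarchy is a sequence $\mathcal K_0,\dots,\mathcal K_L$ of partitions of the interior support points. The partition $\mathcal K_0$ consists of single points, and each aggregate of $\mathcal K_\ell$ lies in one aggregate of $\mathcal K_{\ell+1}$. With $\mathcal R^q=\mathcal P^q$ or $\mathcal Q^q$, set

$$
V_\ell=\{v\in V:\ \text{on each }K\in\mathcal K_\ell\text{ the values }v_i\text{ are those of some }P_K\in\mathcal R^q\}.
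$$

Thus $V=V_0\supset\dots\supset V_L$. These are the spaces of [1, 2]. We do not require $K$ to be unisolvent, since dependent basis functions can be discarded locally.

For an aggregate $K$ we fix a point $x_K\in K$ and write $H_K=\operatorname{diam}K$ and $\mathbf 1_K=\sum_{x_i\in K}\phi_i$. By (2), $\|\mathbf 1_K\|_A^2$ is comparable to the total weight of the edges leaving $K$. For $q\ge1$, the quality of level $\ell$ at the length $\lambda$ is measured by

$$
\Theta_\ell(\lambda)=\sup_{x}\ \lambda^{-2q-d}\sum_{\substack{K\in\mathcal K_\ell,\ |x_K-x|\le\lambda\\ \operatorname{dist}(K,\partial\Omega)>\lambda}}H_K^{2q}\big(\|\mathbf 1_K\|^2+H_K^2\|\mathbf 1_K\|_A^2\big).
$$

Single points do not contribute to this sum. For levels with one characteristic size, we use numbers $H_\ell\ge h$ and $\sigma_\ell\ge1$ such that

$$
H_K\le H_\ell\quad(K\in\mathcal K_\ell),\qquad \sum_{K\in\mathcal K_\ell,\ |x_K-x|\le H_\ell}\|\mathbf 1_K\|_A^2\le\sigma_\ell H_\ell^{d-2}\quad(x\in\mathbb R^d). \tag{6}
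$$

Covering a ball of radius $\lambda$ by balls of radius $H_\ell$ gives

$$
\Theta_\ell(\lambda)\lesssim\sigma_\ell(H_\ell/\lambda)^{2q}\qquad(\lambda\ge H_\ell). \tag{7}
$$

**Definition 3.2 (Regular levels).** Let the mesh be quasi-uniform. A cell is *cut* if its support points do not all lie in one aggregate. Level $\ell$ is *regular* if two conditions hold:

- support points interior to the same mesh edge, face or cell have the same owner, as in the cell-based strategy of [1];
- every ball of radius $H_\ell$ meets $O((H_\ell/h)^{d-1})$ cut cells.

The level has *stable interpolation* if $H_\ell^d\max_{B(x_K,H_\ell)}|P|^2\lesssim_q\|\sum_{x_i\in K}P(x_i)\phi_i\|^2$ for all $K\in\mathcal K_\ell$ and $P\in\mathcal R^q$.

**Lemma 1.** *On a quasi-uniform mesh one can take $\sigma_\ell\simeq p^3(H_\ell/h)^2$ on any level, and $\sigma_\ell\simeq p^2H_\ell/h$ on a regular level. With stable interpolation, $\|v\|_A^2\lesssim_q\sigma_\ell H_\ell^{-2}\|v\|^2$ on $V_\ell$.*

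*Proof.* The first bound follows from (3). On a regular level, each grid line of a cut cell changes owner at most twice. Such a cell therefore contributes $O(p^2h^{d-2})$ to (6), and the other cells contribute nothing.

For the last claim, treat separately in (2) the edges inside an aggregate and those leaving it. Markov's inequality gives

$$
\|v\|_A^2\lesssim_q\sum_K\big(H_\ell^{-2}\|\mathbf 1_K\|^2+\|\mathbf 1_K\|_A^2\big)\max_{B(x_K,H_\ell)}|P_K|^2 .
$$

The bracket is $O(\sigma_\ell H_\ell^{d-2})$, and stable interpolation concludes the proof. ∎

## 4. Multilevel preconditioner

Let $\Pi_\ell$ be the $a$-orthogonal projection onto $V_\ell$. The smoother on level $\ell<L$ is represented by an $a$-self-adjoint operator $T_\ell:V\to V_\ell$ with $0\le T_\ell\le I$. The coarsest problem is solved exactly, so $T_L=\Pi_L$. The symmetric Galerkin V-cycle $B$ satisfies

$$
I-BA=E^*E,\qquad E=(I-T_L)\cdots(I-T_0).
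$$

Since $E$ is singular, the condition number of $BA$ is $\kappa=(1-\|E\|_A^2)^{-1}$.

Let $\|v\|_{T}$ be the smallest number such that $a(v,z)\le\|v\|_T\,a(Tz,z)^{1/2}$ for all $z\in V$. We say that $T_\ell$ has *reach* $r$ if

$$
\|v\|_{T_\ell}\lesssim\|v\|_{r}\qquad(v\in V_\ell), \tag{S1}
$$

$$
\|T_\ell z\|^2\lesssim r^2a(T_\ell z,z)\qquad(z\in V). \tag{S2}
$$

We consider two families of smoothers.

**Chebyshev smoothers.** Let $(\cdot,\cdot)_*$ be the lumped mass product, which is equivalent to the $L^2$ product on $V$. On $V_\ell$ it becomes the Euclidean product once the basis is orthonormalized on each aggregate. Define $\mathcal A_\ell$ on $V_\ell$ by $(\mathcal A_\ell v,w)_*=a(v,w)$, and let $\Lambda_\ell$ bound its spectrum. The smoother of degree $m\ge1$ is

$$
T_\ell=\big(I-\pi_m(\mathcal A_\ell/\Lambda_\ell)\big)\Pi_\ell,\qquad \pi_m(\sin^2\vartheta)=\Big(\frac{\sin(m+1)\vartheta}{(m+1)\sin\vartheta}\Big)^2 .
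$$

For even $m$ this is two sweeps of the fourth-kind Chebyshev iteration [16].

**Lemma 2.** *This smoother has reach $r=m/\sqrt{\Lambda_\ell}$.*

*Proof.* Put $s=m+1$ and let $0\le\vartheta\le\pi/2$. Then

$$
1-\pi_m(\sin^2\vartheta)=2s^{-2}\sum_{j,k=1}^s\sin^2\big((j-k)\vartheta\big).
$$

If $s\vartheta\le\pi/2$, this is comparable to $s^2\vartheta^2$. Otherwise $s\sin\vartheta\ge\sqrt2$, and the value lies in $[1/2,1]$. Hence $T_\ell$ multiplies an eigenvector of $\mathcal A_\ell$ with eigenvalue $\mu$ by a number comparable to $\min(1,r^2\mu)$. Both (S1) and (S2) follow by expansion in eigenvectors. ∎

**Patch smoothers.** Let $\lambda_\ell=\varrho^\ell\lambda_0$ with $\varrho>1$. Suppose that every $K\in\mathcal K_\ell$ with more than one point satisfies

$$
H_K\le\lambda_\ell,\qquad \mathfrak h(x_i)\le\lambda_\ell\quad(x_i\in K). \tag{8}
$$

A point is *active* on level $\ell$ if $\mathfrak h(x_i)<2\lambda_{\ell+1}$. Let $W_\ell\subset V_\ell$ consist of the functions that vanish at all other points. For $j\in\mathbb Z^d$, let $W_{\ell,j}\subset W_\ell$ consist of the functions that also vanish on the aggregates with $x_K\notin\lambda_\ell(j+[-1,2]^d)$.

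The supports of these spaces have diameter $O(\lambda_\ell)$ and overlap at most $N_c\lesssim1$ times. With $\Pi_{\ell,j}$ the $a$-orthogonal projection onto $W_{\ell,j}$, set $T_\ell=N_c^{-1}\sum_j\Pi_{\ell,j}$. Then $0\le T_\ell\le I$, and Friedrichs' inequality gives (S2) with $r=\lambda_\ell$. The Cauchy–Schwarz inequality gives

$$
\Big\|\sum_jv_j\Big\|_{T_\ell}^2\le N_c\sum_j\|v_j\|_A^2\qquad(v_j\in W_{\ell,j}). \tag{9}
$$

If $\lambda_0\ge h$, then $T_0$ is an additive Schwarz method with generous overlap. It has reach $\lambda_0$, by (9) and by (5) applied to a partition of unity.

## 5. Convergence analysis of the multilevel preconditioner

We start from two standard estimates for successive subspace corrections [17, 18], whose short proofs we include.

**Lemma 3.** *(i) Suppose that for each $u\in V$ there are $w_\ell\in V_\ell$, with $w_0=u$ and $u_\ell=w_\ell-w_{\ell+1}$, such that*

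$$
\|w_L\|_A^2+\sum_{\ell<L}\Big(\|u_\ell\|_{T_\ell}^2+a(T_\ell w_{\ell+1},w_{\ell+1})\Big)\le C_0\|u\|_A^2 .
$$

*Then $\kappa\le2C_0$.*

*(ii) For $u\in V$ and $k\le L$,*

$$
\kappa^{-1}\|u\|_A^2\le4\sum_{\ell<k}a(T_\ell u,u)+4\|\Pi_ku\|_A^2 .
$$

*Proof.* Put $z_0=u$, $z_{\ell+1}=(I-T_\ell)z_\ell$ and $Y=\|u\|_A^2-\|Eu\|_A^2$. Since $0\le T_\ell\le I$, telescoping gives $\sum_\ell a(T_\ell z_\ell,z_\ell)\le Y$.

(i) Set $u_L=w_L$. From $u=z_\ell+\sum_{k<\ell}T_kz_k$ we obtain

$$
\|u\|_A^2=\sum_{\ell\le L}a(u_\ell,z_\ell)+\sum_{k<L}a(w_{k+1},T_kz_k)\le(2C_0)^{1/2}\|u\|_AY^{1/2}.
$$

(ii) Replacing $T_k,\dots,T_L$ by the single operator $\Pi_k$ can only increase $Y$. For the shortened cycle,

$$
Y\le2a(u,u-Eu)=2\sum_\ell a(u,T_\ell z_\ell)\le2\Big(\sum_\ell a(T_\ell u,u)\Big)^{1/2}Y^{1/2}.
$$

This proves the claim, since $\kappa^{-1}\|u\|_A^2\le Y$. ∎

The next three lemmas construct the decomposition needed in (i).

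**Assumptions 1.** We have $q\ge1$, and (8) holds for a sequence $\lambda_\ell=\varrho^\ell\lambda_0$ with $\varrho>1$. We write

$$
n=q+1,\qquad \Theta=\max_{1\le\ell\le L}\Theta_\ell(\lambda_\ell),\qquad \eta=\max_\ell\max_{K\in\mathcal K_\ell}H_K/\lambda_\ell\le1 .
$$

Fix a smooth even function $\varphi\ge0$ with unit integral, supported in $B(0,1/2)$. Let $\psi$ be the convolution of $\varphi$ with $n$ copies of $n^d\varphi(n\,\cdot)$, a device due to Ehrenpreis (see [19, §§1.3–1.4]). The kernel $\psi$ is supported in $B(0,1)$ and reproduces affine functions. Letting the derivatives fall on $\varphi$, or on distinct copies, we get

$$
|D^k\psi|\lesssim\gamma_k,\qquad \gamma_k=1\ \ (k\le2),\qquad\gamma_k=(Cn)^k\ \ (2<k\le n).
$$

Here $|D^k\psi|$ is the norm of the $k$-linear form. Put $\psi_\ell=\lambda_\ell^{-d}\psi(\cdot/\lambda_\ell)$. For a fixed $u\in V$, define

$$
f_\ell=\psi_\ell*\big(u\,\mathbb 1_{\{\operatorname{dist}(\cdot,\Omega^c)>4\lambda_\ell\}}\big).
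$$

This function vanishes within distance $3\lambda_\ell$ of $\Omega^c$. Let $\mathcal M$ denote the Hardy–Littlewood maximal function of $|\nabla u|$, so that $\|\mathcal M\|\lesssim\|u\|_A$.

**Lemma 4.** *There are functions $b_\ell\ge0$ with $\sum_{\ell\ge0}\|b_\ell\|^2\lesssim\|u\|_A^2$ and the following property. For each $x$ and $\ell$ there is an affine function $P$ such that, for $f\in\{f_\ell,f_{\ell+1}\}$,*

$$
|D^k(f-P)|\lesssim\gamma_k\lambda_\ell^{1-k}b_\ell(x)\quad\text{on }\bar B(x,2\varrho\lambda_\ell),\qquad0\le k\le n. \tag{10}
$$

*Moreover,*

$$
\|u-f_\ell\|\lesssim\lambda_\ell\|b_\ell\|,\qquad|\nabla f_\ell|\lesssim b_\ell+\mathcal M. \tag{11}
$$

*Proof.* Write $\lambda=\lambda_\ell$ and $B_x=B(x,9\varrho\lambda)$, and set

$$
b_\ell(x)=\lambda^{-1-d/2}\min_{P\text{ affine}}\|u-P\|_{L^2(B_x)}.
$$

Square summability is the $L^2$ case of Dorronsoro's theorem [20]. To prove it, split the Fourier transform of $u$ at $|\xi|=1/\lambda$. Apply the second-order Poincaré inequality on $B_x$ to the low frequencies, and use $P=0$ for the high ones. This gives

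$$
\|b_\ell\|^2\lesssim\int\min\big(\lambda|\xi|,(\lambda|\xi|)^{-1}\big)^2|\xi|^2|\hat u|^2\,d\xi ,
$$

and the sum over $\ell$ is geometric.

Suppose first that $B(x,8\varrho\lambda)\subset\Omega$, and let $P$ be the minimizer. The indicator in the definition of $f$ plays no role on $\bar B(x,2\varrho\lambda)$. There $f-P$ is the convolution of $u-P$ with the kernel, which gives (10). Also $|\nabla f_\ell(x)|\lesssim\mathcal M(x)$.

Otherwise $|B_x\setminus\Omega|\gtrsim|B_x|$, because $\Omega$ is Lipschitz. Since $u=0$ outside $\Omega$, the minimizer satisfies

$$
\|P\|_{L^2(B_x)}\lesssim\|P\|_{L^2(B_x\setminus\Omega)}\le\|u-P\|_{L^2(B_x)}.
$$

Hence $\|u\|_{L^2(B_x)}\lesssim\lambda^{1+d/2}b_\ell(x)$, and (10) holds with $P=0$. In particular $|\nabla f_\ell(x)|\lesssim b_\ell(x)$.

In both cases $\|u-f_\ell\|_{L^2(B(x,\lambda))}\lesssim\lambda^{1+d/2}b_\ell(x)$. Squaring and integrating in $x$ completes the proof of (11). ∎

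Let $\mathsf T_Kg$ be the Taylor polynomial of $g$ of total degree $q$ at $x_K$. For $K\in\mathcal K_\ell$, put $\bar b_K=\inf_{B(x_K,\lambda_\ell)}b_\ell$ if $\operatorname{dist}(K,\partial\Omega)>\lambda_\ell$, and $\bar b_K=0$ otherwise.

**Lemma 5.** *Let $1\le\ell\le L$ and $\lambda=\lambda_\ell$. For each $K\in\mathcal K_\ell$ with more than one point, let $g_K$ be smooth and satisfy*

$$
|D^ng_K|\le C^q\,n!\,\lambda^{-q}\,\bar b_K\qquad\text{on the convex hull of }K. \tag{12}
$$

*Let $e\in V$ have nodal values $\mathsf T_Kg_K-g_K$ on these aggregates and $0$ elsewhere. Then*

$$
\|e\|_\lambda^2\le C^q\Theta\|b_\ell\|^2,\qquad\lambda^{-2}\|e\|^2\le C^q\eta^{2q}\|b_\ell\|^2 .
$$

*The first bound also holds for $\sum_j\|e^{(j)}\|_\lambda^2$, if each $e^{(j)}$ is of this form and every $K$ has $g^{(j)}_K\not\equiv0$ near its convex hull for only $O(1)$ indices $j$.*

*Proof.* By Taylor's theorem, for $x_i,x_k\in K$,

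$$
|e_i|\le C^q\bar b_K(H_K/\lambda)^qH_K,\qquad|e_i-e_k|\le C^q\bar b_K(H_K/\lambda)^q|x_i-x_k| .
$$

In (2), use the second bound on edges inside $K$ and the first on edges leaving $K$. We obtain

$$
\|e\|_\lambda^2\le C^q\sum_K\bar b_K^2(H_K/\lambda)^{2q}\big(\|\mathbf 1_K\|^2+H_K^2\|\mathbf 1_K\|_A^2\big).
$$

Now insert $\bar b_K^2\lesssim\lambda^{-d}\int_{B(x_K,\lambda)}b_\ell^2$ and exchange the sum with the integral. The definition of $\Theta$ gives the first bound. For a family $e^{(j)}$, each $K$ appears $O(1)$ times in the resulting sum.

In the same way, $\lambda^{-2}\|e\|^2\le C^q\eta^{2q}\sum_K\bar b_K^2\|\mathbf 1_K\|^2$. By (8), the norms $\|\mathbf 1_K\|^2$ of the nontrivial aggregates with $|x_K-x|\le\lambda$ add up to $O(\lambda^d)$. This gives the second bound. ∎

The choice $g_K=f_\ell$ satisfies (12). For aggregates away from the boundary this follows from (10) and $n^n\le \mathrm e^nn!$. For the others, $f_\ell$ vanishes near the convex hull of $K$. Denote the corresponding error by $e_\ell$. Set $w_0=u$ and, for $1\le\ell\le L$,

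$$
w_\ell=I_h\big(\chi_\ell f_\ell+(1-\chi_\ell)u\big)+e_\ell,\qquad\chi_\ell=\min\big(1,(2-\mathfrak h/\lambda_\ell)_+\big).
$$

On an aggregate with more than one point, $\chi_\ell=1$ by (8), so $w_\ell$ has the nodal values of $\mathsf T_Kf_\ell$. Hence $w_\ell\in V_\ell$. At points that are not active on level $\ell$, both $w_\ell$ and $w_{\ell+1}$ agree with $u$. Hence $u_\ell:=w_\ell-w_{\ell+1}\in W_\ell$.

**Lemma 6.** *With $\Gamma=1+C^q\Theta$,*

$$
\|w_L\|_A^2+\sum_{\ell<L}\|u_\ell\|_{\lambda_\ell}^2\lesssim\Gamma\|u\|_A^2, \tag{13}
$$

$$
\sum_{\ell<L}\lambda_\ell^{-2}\|u_\ell\|^2\lesssim(1+C^q\eta^{2q})\|u\|_A^2. \tag{14}
$$

*If each $T_\ell$, $\ell<L$, maps into $W_\ell$ and satisfies (S2) with $r=\lambda_\ell$, then also*

$$
\sum_{\ell<L}a(T_\ell w_{\ell+1},w_{\ell+1})\lesssim\Gamma\|u\|_A^2. \tag{15}
$$

*Proof.* Let $\Omega_\ell$ be the union of the elements that contain a support point with $\mathfrak h<2\lambda_{\ell+1}$. These elements have $h_\tau\le2\varrho\lambda_\ell$. The sets $\Omega_\ell$ increase with $\ell$, and $\Omega_\ell$ contains the supports of $W_\ell$ and of $u-w_\ell$.

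The operator $I_h$ reproduces affine functions. Applying (4) and (10) to $f_\ell-P$ gives $\|f_\ell-I_hf_\ell\|_{\lambda_\ell,\tau}^2\lesssim|\tau|\,b_\ell(x)^2$ for all $x\in\tau\subset\Omega_\ell$. Therefore

$$
\|f_\ell-I_hf_\ell\|_{\lambda_\ell,\Omega_\ell}\lesssim\|b_\ell\|. \tag{16}
$$

Let $Z_\ell$ be the union of the elements of $\Omega_\ell$ on which $\chi_\ell\not\equiv1$. They have $h_\tau\simeq\lambda_\ell$, so each element belongs to $O(1)$ of the sets $Z_\ell$. Hence the numbers $\epsilon_\ell=\|b_\ell\|+\|\mathcal M\|_{L^2(Z_\ell)}$ satisfy $\sum_\ell\epsilon_\ell^2\lesssim\|u\|_A^2$. For $\ell\ge1$ we write

$$
w_\ell-f_\ell=(I_hf_\ell-f_\ell)+I_h\big((1-\chi_\ell)(u-I_hf_\ell)\big)+e_\ell .
$$

Within $\Omega_\ell$ the middle term is supported in $Z_\ell$. By (5), (11) and (16), its norm there is $O(\epsilon_\ell)$. Together with Lemma 5, this yields

$$
\|w_\ell-f_\ell\|_{\lambda_\ell,\Omega_\ell}\lesssim\Gamma^{1/2}\epsilon_\ell. \tag{17}
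$$

By (10), $\|f_\ell-f_{\ell+1}\|_{\lambda_\ell}\lesssim\|b_\ell\|$. Hence $\|u_\ell\|_{\lambda_\ell}\lesssim\Gamma^{1/2}(\epsilon_\ell+\epsilon_{\ell+1})$ for $1\le\ell<L$. By (11) and (17), we also have $\|u-w_\ell\|_{\lambda_\ell}\lesssim\Gamma^{1/2}\|u\|_A$ for every $\ell\ge1$. This controls $u_0$ and $w_L$, and proves (13).

Next, $u-w_\ell=I_h(\chi_\ell(u-I_hf_\ell))-e_\ell$. By (2), (11), (16) and Lemma 5,

$$
\lambda_\ell^{-2}\|u-w_\ell\|^2\lesssim(1+C^q\eta^{2q})\|b_\ell\|^2,
$$

which proves (14).

Finally, let $v\in W_\ell$. We integrate by parts and use (17) and (10) with $k=2$:

$$
a(w_{\ell+1},v)=a(w_{\ell+1}-f_{\ell+1},v)-\int_\Omega v\,\Delta f_{\ell+1}\lesssim\Gamma^{1/2}\epsilon_{\ell+1}\|v\|_{\lambda_\ell}.
$$

Take $v=T_\ell w_{\ell+1}$. By (S2) and $T_\ell\le I$, we have $\|v\|_{\lambda_\ell}^2\lesssim a(T_\ell w_{\ell+1},w_{\ell+1})$. Thus $a(T_\ell w_{\ell+1},w_{\ell+1})\lesssim\Gamma\epsilon_{\ell+1}^2$, and (15) follows. ∎

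### 5.1. The effect of the coarse degree

**Theorem 1.** *Let $q\ge1$ and $r_\ell=\varrho^\ell r_0$ with $\varrho>1$. For $1\le\ell\le L$, let $H_\ell\ge h$ and $\sigma_\ell\ge\max(1,H_\ell^2/r_\ell^2)$ satisfy (6). If $T_\ell$ has reach $r_\ell$ for $0\le\ell<L$, then*

$$
\kappa\lesssim1+X,\qquad X=\max_{1\le\ell\le L}\Big[\sigma_\ell\Big(\frac{H_\ell}{r_\ell}\Big)^{2q}\Big]^{\frac1{q+1}} .
$$

*Proof.* Choose $\lambda_\ell=tr_\ell$ with $t=C_1(1+X)^{1/2}$, where $C_1\ge1$ is a large constant. The lower bound on $\sigma_\ell$ gives $X\ge(H_\ell/r_\ell)^2$, so $\lambda_\ell\ge C_1H_\ell$ for $\ell\ge1$. Hence (8) holds, $W_\ell=V_\ell$, and $\eta\le1/C_1$. By (7),

$$
\Theta\lesssim X^{q+1}t^{-2q}\le C_1^{-2q}X .
$$

We can therefore fix $C_1$, independently of $q$, so that $\Gamma\lesssim1+X$ and $C^q\eta^{2q}\le1$. By (S1),

$$
\|u_\ell\|_{T_\ell}^2\lesssim\|u_\ell\|_A^2+t^2\lambda_\ell^{-2}\|u_\ell\|^2 .
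$$

Since $r_\ell\le\lambda_\ell$, (S2) holds with $r=\lambda_\ell$. Estimates (13)–(15) now give the hypothesis of Lemma 3(i) with $C_0\lesssim\Gamma+t^2\lesssim1+X$. ∎

Taking $L=1$ and $r_0=H$, and using Lemma 1, we obtain the two-level result.

**Corollary 1.** *Let the mesh be quasi-uniform, $q\ge1$ and $L=1$. Let $T_0$ be the patch smoother with $\lambda_0=H:=H_1$. Then*

$$
\kappa\lesssim(p^2H/h)^{\frac1{q+1}}\ \text{ for regular aggregates},\qquad\kappa\lesssim(p^3H^2/h^2)^{\frac1{q+1}}\ \text{ for arbitrary aggregates}.
$$

*In both cases $\kappa\lesssim1$ if $q\ge\log(pH/h)$.*

**Corollary 2.** *Let the mesh be quasi-uniform, $q\ge1$, and $H_\ell=2^\ell H_0$ with $h\le H_0\lesssim_q h$. Use Chebyshev smoothers of degrees $m_\ell$.*

*(a) Let the levels $\ell\ge1$ be regular with stable interpolation. Take $\Lambda_0\simeq p^4/h^2$ and $\Lambda_\ell\simeq_qp^2/(hH_\ell)$. For some $m\ge1$ and $\beta\ge0$, let $m_0=\lceil pm\rceil$ and $m_\ell=\lceil m2^{\beta\ell}\rceil$ for $\ell\ge1$. Then*

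$$
\kappa\lesssim_q1+\max_{1\le\ell\le L}\frac{p^2H_\ell}{h}\,m_\ell^{-\frac{2q}{q+1}} .
$$

*In particular, $\kappa$ is bounded independently of $h$ and $L$ if $\beta=(q+1)/(2q)$.*

*(b) Let the aggregates be arbitrary and $p$ fixed. Take $\Lambda_\ell\simeq h^{-2}$ and $m_\ell=\lceil2^{\beta\ell}\rceil$ with $\beta=1+1/q$. Then $\kappa$ is bounded independently of $h$ and $L$.*

*Suppose in addition that $H_L\simeq1$ and that each ball of radius $H_\ell$ contains $O(1)$ points $x_K$ of level $\ell$. Then, for fixed $p$, $q$, $m$ and $\beta<d$, one cycle costs $O(\dim V)$.*

*Proof.* The values of $\Lambda_\ell$ are admissible by (2) and Lemma 1. By Lemma 2, the reach is comparable to $m2^{\beta\ell}\sqrt{hH_\ell}/p$ in (a) and to $2^{\beta\ell}h$ in (b). Both sequences are geometric. Apply Theorem 1 with $\sigma_\ell\simeq p^2H_\ell/h$ in (a) and $\sigma_\ell\simeq(H_\ell/h)^2$ in (b).

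Under the additional assumptions, the matrix on level $\ell$ has $O(2^{-d\ell}\dim V)$ nonzero entries. The cost is then bounded by $\sum_\ell2^{(\beta-d)\ell}\dim V$. ∎

Thus $q=1$ and $m_\ell\simeq2^\ell$ suffice for regular aggregates with stable interpolation. Without these assumptions, linear cost is obtained for $q\ge2$, and also for $q=1$ if $d=3$.

**Remark 1.** The proof of Theorem 1 uses (S2) only with $r=\max(r_\ell,H_{\ell+1})$. This covers the Chebyshev–Jacobi smoothers of fixed degree used in [1]. Indeed, in the setting of Corollary 2(a), fix $p$ and $q$ and assume that the coarse bases are $L^2$-stable. Assume also that $0\le T_\ell\le I$ is a function of the Jacobi operator, spectrally equivalent to it. Lemma 1 gives (S1) with $r_\ell=\sqrt{hH_\ell}$, and Friedrichs' inequality gives (S2) with $r=H_\ell$. Hence $\kappa=O(H_L/h)$.

This agrees with the computations in [1]. On the unstructured square with $p=q=1$, the reported condition numbers are $5.38$, $10.11$ and $19.68$ for $H/h\approx81$, $162$ and $323$.

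### 5.2. Sharpness of the estimate

Let $\Omega=(0,1)^d$ carry a uniform mesh of GLL cubes of side $h$, and let $H$ be a multiple of $2h$. We tile space with half-open cubes $\prod_{i}(j_iH,(j_i+1)H]$. Every second layer in the $x_d$ direction is then shifted by $H/2$ in the $x_1$ direction. The resulting partition of the support points is the *brick partition*. It is regular, and it is refined by the unshifted cubes of side $H/2$.

**Theorem 2.** *For each $q\ge0$ there is $C_q\ge1$ with the following property. Let $\mathcal K_k$ be the brick partition for some $1\le k\le L$, with $H/h\ge C_q$. Suppose that $T_\ell$ satisfies (S2) with $r_\ell$ for $\ell<k$. Put*

$$
\sigma=p^2H/h,\qquad r^2=\sum_{\ell<k}r_\ell^2,\qquad\lambda_*=(\sigma r^2H^{2q})^{\frac1{2q+2}} .
$$

*If $H\le\lambda_*\le1/(10C_q)$, then*

$$
\kappa\gtrsim_q\big[\sigma(H/r)^{2q}\big]^{\frac1{q+1}} .
$$

*Proof.* Set $\lambda=C_q\lambda_*$ and write $x=(x',x_d)$. Let $\mu$ be the composite GLL quadrature measure on the line, and let $\mu'$ be its tensor power in $x'$. Each half-open cell has mass $h$. Consequently, if $H/h$ is large in terms of $q$, Riemann sums and Markov's inequality show the following. On boxes with sides comparable to $H$, the normalized discrete $L^2$ norm and the maximum norm are equivalent on $\mathcal Q^q$.

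*Step 1: jumps.* Let $v\in V_k$. Consider interior bricks $K$ below and $K'$ above a plane $x_d=jH$, which share a half-face $F$. Put $J_F=\max_F|P_K-P_{K'}|$. The support points on $F$ belong to $K$. Those at height $\delta\simeq h/p^2$ above $F$ belong to $K'$.

Let $\omega_F$ be the union of the cells that touch $K\cup K'$. The vertical edges in (2), first across $F$ and then inside $K'$, give

$$
\int_F\big(P_{K'}(x',jH+\delta)-P_K(x',jH)\big)^2d\mu'\lesssim\delta\,|v|_{H^1(\omega_F)}^2,\qquad H^d\max_{K'}|\partial_dP_{K'}|^2\lesssim_q|v|^2_{H^1(\omega_F)} .
$$

Since $\delta\le H$, these imply $H^{d-1}J_F^2\lesssim_q\delta|v|^2_{H^1(\omega_F)}$. Summing over $F$,

$$
\sum_FH^dJ_F^2\lesssim_q\sigma^{-1}H^2\|v\|_A^2. \tag{18}
$$

*Step 2: a slowly varying load.* Let $G(x)=\varphi((x-x_0)/\lambda)$, where $x_0$ is the centre of $\Omega$. Put $g=(\lambda/H)^{q+1}\Delta_H^{q+1}G$, where $\Delta_H$ is the forward difference of step $H$ in $x_1$. For large $C_q$, the function $g$ is supported in $B(x_0,\lambda)$, and all bricks used below are interior. Moreover,

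$$
g=(\partial_1^{q+1}\varphi)\big((\cdot-x_0)/\lambda\big)+O_q(H/\lambda),\qquad|\nabla g|\lesssim_q1/\lambda .
$$

Let $\zeta$ be the polynomial of degree at most $q$ with $\int_{(0,H]}\zeta P\,d\mu=HP(0)$ for all polynomials $P$ of degree at most $q$. By norm equivalence, $|\zeta|\lesssim_q1$ on $[0,H]$. Define $u\in V$ by

$$
a(u,v)=\sum_j\int\!\!\int_{(jH,(j+1)H]}g(x',jH)\,\zeta(x_d-jH)\,v(x)\,d\mu(x_d)\,d\mu'(x')\qquad(v\in V).
$$

Since $\int_{(0,H]}\zeta\,d\mu=H$, we have

$$
a(u,I_hg)=\lambda^d\big(\|\partial_1^{q+1}\varphi\|^2+O_q(H/\lambda)\big)\gtrsim_q\lambda^d
$$

for large $C_q$. By (2), $\|I_hg\|_A^2\lesssim_q\lambda^{d-2}$. Hence $\|u\|_A^2\gtrsim_q\lambda^{d+2}$.

We also have $|a(u,v)|\lesssim_q\lambda^{d/2}\|v\|$. Taking $v=T_\ell u$ and using (S2) gives $a(T_\ell u,u)\lesssim_qr_\ell^2\lambda^d$ for $\ell<k$.

*Step 3: the coarse space captures little of $u$.* Let $v\in V_k$. Let $v_j(x')$ be the piecewise polynomial obtained by evaluating at $x_d=jH$ the polynomials of the bricks above that plane. We use the definition of $\zeta$ and sum by parts, which is allowed because $\mu$ is $H$-periodic:

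$$
a(u,v)=(\lambda/H)^{q+1}H\sum_j\int G(x',jH)\,\Delta_{-H}^{q+1}v_j(x')\,d\mu' .
$$

Two bricks above the plane that are consecutive in $x_1$ rest on a common brick below, along half-faces $F$ and $F'$. On the plane, within distance $O_q(H)$ of these faces, their polynomials therefore differ by $O_q(J_F+J_{F'})$. The operator $\Delta_{-H}^{q+1}$ annihilates polynomials of degree $q$ in $x_1$. Hence $|\Delta_{-H}^{q+1}v_j(x')|$ is bounded by a multiple of the sum of $O_q(1)$ nearby jumps.

Only $O_q((\lambda/H)^d)$ half-faces are involved. The Cauchy–Schwarz inequality and (18) give

$$
|a(u,v)|\lesssim_q(\lambda/H)^{q+1}\lambda^{d/2}\sigma^{-1/2}H\|v\|_A .
$$

In other words, $\|\Pi_ku\|_A^2\lesssim_q\lambda^{d+2}\sigma^{-1}(\lambda/H)^{2q}$.

Lemma 3(ii) now yields

$$
\kappa^{-1}\lesssim_q r^2/\lambda^2+\sigma^{-1}(\lambda/H)^{2q}.
$$

For $\lambda=\lambda_*$ both terms equal $[\sigma(H/r)^{2q}]^{-1/(q+1)}$, which proves the theorem. ∎

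**Remark 2.** The condition $H\le\lambda_*$ means $r\ge H/\sqrt\sigma$, as in Theorem 1. The upper bound on $\lambda_*$ holds as $h\to0$ with $p$, $H/h$ and $r/h$ fixed. Take bricks on the coarsest level and dyadic cubes on the finer ones. We see that the exponents in Theorem 1 and in the regular case of Corollary 1 cannot be improved. Likewise, $\beta\ge(q+1)/(2q)$ is necessary in Corollary 2(a) for a bound that is uniform over all regular hierarchies.

For $q=0$ the lower bound is $\sigma$, whatever the reach. With $p$ fixed, linear cost forces $m_\ell\lesssim2^{d\ell}$, so $r=O(h)$ for each fixed $k$. On a hierarchy with bricks on level $k$ we then have $\kappa\gtrsim2^k$ for small $h$. Hence, with piecewise constants, no choice of Chebyshev degrees is both of linear cost and uniform over regular hierarchies.

### 5.3. Graded meshes

On a graded mesh, no single length $H_\ell$ describes a level. We therefore use patch smoothers and work with $\Theta$ directly.

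**Theorem 3.** *Under Assumptions 1, the V-cycle with patch smoothers satisfies $\kappa\lesssim1+C^q\Theta$.*

*Proof.* By Lemma 3(i), Lemma 6 and (9), it is enough to split $u_\ell=\sum_ju_{\ell,j}$, with $u_{\ell,j}\in W_{\ell,j}$, so that

$$
\sum_j\|u_{\ell,j}\|_A^2\lesssim\|u_\ell\|_{\lambda_\ell}^2+C^q\Theta\|b_\ell\|^2. \tag{19}
$$

Write $\lambda=\lambda_\ell$, and let $\theta_j$ be the convolution of $\psi_\ell$ with the indicator of $\lambda(j+[0,1)^d)$. These functions form a partition of unity. They are supported in the interior of $\lambda(j+[-1,2]^d)$ and satisfy $|D^k\theta_j|\lesssim\gamma_k\lambda^{-k}$.

At single-point aggregates we set $u_{\ell,j}=\theta_ju_\ell$. On any other aggregate $K\in\mathcal K_\ell$, with parent $K'\in\mathcal K_{\ell+1}$, the function $u_\ell$ has the nodal values of

$$
P_K=\mathsf T_Kf_\ell-\mathsf T_{K'}f_{\ell+1}.
$$

There we give $u_{\ell,j}$ the nodal values of $\mathsf T_K(\theta_jP_K)$. Then $u_{\ell,j}\in W_{\ell,j}$, and $\sum_ju_{\ell,j}=u_\ell$ because $\mathsf T_KP_K=P_K$.

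If $\operatorname{dist}(K,\partial\Omega)\le\lambda$, then $P_K=0$. Otherwise, fix $x\in B(x_K,\lambda)$ and subtract the affine function of (10) from both $f_\ell$ and $f_{\ell+1}$. This leaves $P_K$ unchanged. On the convex hull of $K$, for $k\le n$, we obtain

$$
|D^kP_K|\lesssim\lambda\,b_\ell(x)\sum_{s\ge0}\Big(\frac{Cn}{\lambda}\Big)^{k+s}\frac{(\varrho\lambda)^s}{s!}\le C^q\Big(\frac{Cn}\lambda\Big)^k\lambda\,b_\ell(x).
$$

Take the infimum over $x$. By the Leibniz rule, $g_K=\theta_jP_K$ satisfies (12), and each $K$ is concerned by $O(1)$ indices $j$. Lemma 5 gives

$$
\sum_j\|u_{\ell,j}-I_h(\theta_ju_\ell)\|_A^2\le C^q\Theta\|b_\ell\|^2 .
$$

For $\ell=0$ the left-hand side vanishes. Each element of $\Omega_\ell$ meets the supports of $O(1)$ functions $\theta_j$. Hence (5) gives $\sum_j\|I_h(\theta_ju_\ell)\|_A^2\lesssim\|u_\ell\|_\lambda^2$, and (19) follows. ∎

It remains to choose aggregates for which $\Theta$ is bounded and the patches are small. Rescale so that $\operatorname{diam}\Omega=1$. We use half-open dyadic cubes $G$ of side $s(G)\le1$, all translated by a vector $\xi\in[0,1)^d$. Let $s_i$ be the side of the smallest such cube containing $\operatorname{supp}\phi_i$, with $s_i=1$ if there is none. Define

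$$
\nu(G)=\sum_{x_i\in G}A_{ii}\min\big(1,s_i/s(G)\big).
$$

Let $L$ be the least integer with $2^{-L}<\min\mathfrak h$, and put $\lambda_\ell=2^{\ell-L}$. A cube $G$ is *admissible* on level $\ell$ if

$$
s(G)\le\lambda_\ell/2,\qquad\nu(G)\,s(G)^{2q+2-d}\le\lambda_\ell^{2q}. \tag{20}
$$

On level $\ell$, the interior support points with $\mathfrak h(x_i)\le\lambda_\ell$ are grouped according to the maximal admissible cube that contains them. All other points remain single. Admissible cubes stay admissible on coarser levels, so the partitions are nested. They also satisfy (8).

**Theorem 4.** *Let $\mathcal T_h$ be any shape-regular mesh and let $q\ge d$. For this hierarchy with patch smoothers, and for every $\xi$,*

$$
\kappa\lesssim_q1 .
$$

*Once the level matrices and the local factorizations are available, the work of one cycle is $O_q(p^{2d}\,\#\mathcal T_h)$. This holds for every $\xi$ if $d=3$, and in expectation over a uniformly distributed $\xi$ if $d=2$.*

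*Proof.* *Convergence.* Let $K\in\mathcal K_\ell$ be the aggregate of a maximal admissible cube $G$, with $\operatorname{dist}(K,\partial\Omega)>\lambda_\ell$. Consider an edge from $x_i\in K$ to $x_j\notin K$. The point $x_j$ is interior, because the element containing the edge has diameter at most $\lambda_\ell$. So either $x_j\notin G$ or $\mathfrak h(x_j)>\lambda_\ell$. In both cases $s_i\gtrsim s(G)$.

By (2), it follows that $\|\mathbf 1_K\|_A^2\lesssim\nu(G)$. Condition (20) then gives

$$
H_K^{2q+2}\|\mathbf 1_K\|_A^2\lesssim_q\lambda_\ell^{2q}|G| .
$$

The cubes $G$ are disjoint, so these terms contribute $O_q(1)$ to $\Theta_\ell(\lambda_\ell)$. The terms with $\|\mathbf 1_K\|^2$ contribute $O(1)$, as in Lemma 5. Theorem 3 gives $\kappa\lesssim_q1$.

*Cost.* We perform the cycle in place, as in local multigrid. Level $\ell$ touches only the active unknowns and their neighbours in the matrix graph, since the transfer is the identity on all others. Let $\mathcal C_\ell$ be the set of dyadic cubes $Q$ of side $\lambda_\ell$ that contain such unknowns, and let $n_Q$ be their number in $Q$.

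Patch solves, residual updates and transfers couple unknowns at distance $O(\lambda_\ell)$. The total work, including the coarsest solve, is therefore $O_q(\sum_\ell\sum_{Q\in\mathcal C_\ell}n_Q^2)$.

Since $\mathfrak h$ is Lipschitz, $\mathfrak h\lesssim\lambda_\ell$ within distance $\lambda_\ell$ of each $Q\in\mathcal C_\ell$. That neighbourhood contains a part of $\Omega$ of measure $\gtrsim\lambda_\ell^d$. Hence

$$
\sum_\ell\#\mathcal C_\ell\lesssim\sum_\ell\lambda_\ell^{-d}\,|\{\mathfrak h\le C\lambda_\ell\}|\lesssim\int_\Omega\mathfrak h^{-d}\lesssim\#\mathcal T_h. \tag{21}
$$

The points of $Q$ with $\mathfrak h>\lambda_\ell$ lie in elements of size comparable to $\lambda_\ell$, so there are $O(p^d)$ of them. We count the remaining aggregates by the argument of Birman and Solomyak [21]. Put $S_Q=\lambda_\ell^{2-d}\nu(Q)$. The values of $\nu$ on the subcubes of $Q$ of side $2^{-k}\lambda_\ell$ add up to at most $2^k\nu(Q)$. For $k\ge1$, the number of these subcubes that are not admissible is therefore at most

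$$
\min\big(2^{kd},\ 2^{-k(2q+1-d)}S_Q\big).
$$

The sum over $k$ is $O_q(S_Q^{d/(2q+1)})$. Every maximal admissible cube in $Q$ is a child of $Q$ or of a subcube that is not admissible. Since $2d<2q+1$, we conclude that

$$
n_Q^2\lesssim_qp^{2d}+S_Q. \tag{22}
$$

Finally, with $h_i=\mathfrak h(x_i)$,

$$
\sum_\ell\sum_{Q\in\mathcal C_\ell}S_Q\le\sum_iA_{ii}\sum_{\ell:\ \lambda_\ell\gtrsim h_i}\lambda_\ell^{2-d}\min(1,s_i/\lambda_\ell).
$$

If $d=3$, the inner sum is $O(h_i^{-1})$. If $d=2$, then $\Pr(s_i>s)\lesssim h_i/s$ for dyadic $s$, so $\mathbb E\,s_i^{1/2}\lesssim h_i^{1/2}$. Since $\min(1,y)\le y^{1/2}$, the inner sum has expectation $O(1)$.

In both cases we are left with $\sum_iA_{ii}h_i^{2-d}$, which is $O(p^3\,\#\mathcal T_h)$ by (2) and (3). Together with (21) and (22), this proves the cost bound. ∎

## 6. Conclusions and outlook

We have determined how the coarse degree affects the Galerkin V-cycle of unsmoothed aggregation. Polynomials of degree $q$ approximate stably in energy beyond the length $H\sigma^{1/(2q)}$, and the condition number measures how far the smoothers fall short of that length. For $q\ge1$ the gap can be closed at linear cost on regular hierarchies, which is impossible for piecewise constants. With $q\ge d$ and adaptively sized aggregates, it can be closed on every shape-regular mesh, with expected cost in two dimensions.

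Several questions remain. The constant in the lower bound depends on $q$, so we have not shown that a logarithmic degree is necessary in Corollary 1. Independence of $p$ is proved only for tensor-product GLL elements. Our cost estimates concern the application of the cycle and do not include its setup. The constants have not been optimized or tested numerically, and robustness with respect to coefficient jumps is not addressed.
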